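\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title[Stationary points under loss of identifiability]{Asymptotics for all the stationary points of analytic regression models under loss of identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper describes the large sample behavior of all the stationary points of the sum of square errors (SSE). The observations are i.i.d., with nondegenerate noise of finite variance. The model is fixed, bounded and analytic in a parameter that ranges over a compact convex semialgebraic set. It may be unidentifiable and misspecified, and the Hessian of the risk may be singular. We show that the number of regression functions given by stationary points, and the number given by local minima, converge in distribution, and we obtain the leading term of the errors of each of these functions. The key tool is an exact finite-dimensional interpolation of the empirical process. If the model is well specified, all the stationary points with risk below a fixed threshold are $\sqrt n$-consistent, and projected gradient descent started below this threshold reaches the same accuracy in $o(n)$ steps. For tanh networks with bounded inputs, bounded weights and redundant hidden units, the limiting number of local minima near the true function is finite, but its law has unbounded support.
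\end{abstract}
\maketitle

\section{Introduction}
This paper studies all the solutions of the least squares equations in a model whose parameters need not be identifiable. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\R^d\times\R$, with
\[
EY^2<\infty,\qquad \Var(Y|X)>0\ \mbox{a.s.}
\]
Write $Q$ for the law of $X$ and $\Vert\cdot\Vert_2$ for the norm of $L^2(Q)$. The regression functions $f_\theta$ are indexed by a compact convex semialgebraic set $\Theta\subset\R^p$, such as a ball or a box. We call the model \emph{analytic} if the functions $\theta\mapsto f_\theta(x)$ extend holomorphically to a common complex neighborhood of $\Theta$, with a common bound, and are real for real $\theta$.

Let $f_0=f_{\theta_0}$ minimize the mean square error over the model. The training error and the test error, relative to $f_0$, are
\begin{equation}\label{LS}
L_n(\theta)=\frac1n\sum_{t=1}^n\left[(Y_t-f_\theta(X_t))^2-(Y_t-f_0(X_t))^2\right],\qquad K(\theta)=EL_n(\theta).
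\end{equation}
The model is \emph{well specified} if
\begin{equation}\label{well}
Y=f_0(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad E(\varepsilon^2|X)=\sigma^2>0.
\end{equation}
In that case $K(\theta)=\Vert f_\theta-f_0\Vert_2^2$.

Under loss of identifiability, asymptotic theory has concentrated on the global minimum of $L_n$. Following the work of \cite{Dacunha} and \cite{Liu} on likelihood ratios, Rynkiewicz \cite{Rynkiewicz} introduces the generalized derivative functions $(f-f_0)/\Vert f-f_0\Vert_2$. When they form a Donsker class, he expresses the limit of $-n\min L_n$ through a Gaussian process indexed by the set $\mathcal D$ of their limits as $f\to f_0$. Watanabe \cite{Watanabe09} treats the global minimum in analytic models by resolution of singularities. A training algorithm, however, returns a stationary point, and these results do not say how many stationary points there are or how good they are.

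These questions have been answered under curvature conditions. Mei, Bai and Montanari \cite{Mei} match the critical points of $L_n$ with those of $K$ when the latter have invertible Hessians. Li, Tang and Wakin \cite{Li} allow some zero eigenvalues, but the smallest eigenvalue must stay away from zero, possibly after a quotient by symmetries. Loh and Wainwright \cite{Loh} bound the error of all stationary points under restricted strong convexity. Redundant hidden units violate these conditions, and they are known to create degenerate critical points \cite{FA}. In complex algebraic geometry, \cite{Maxim} counts the critical points produced by a small generic linear perturbation of a degenerate function. Here the perturbation is real and in general infinite-dimensional, and it changes with $n$.

A simple example shows the difficulty. Take $f_\theta=\theta^2g_1+\theta^3g_2$ for $\theta\in[-1,1]$, with $g_1,g_2$ bounded and orthonormal, and assume (\ref{well}) with $f_0=0$. The risk $K$ has one stationary point and $\mathcal D=\{g_1\}$. Yet, according to the sign of $\sum_t\varepsilon_tg_1(X_t)$, the SSE has asymptotically one or two local minima. In the second case the two fitted functions differ by a term of order $n^{-3/4}$, so an approximation at the scale $n^{-1/2}$ cannot separate them.

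This paper proves the following results for every analytic model.
\begin{enumerate}
\item The number of distinct functions $f_\theta$ given by stationary points of the SSE converges in distribution to a finite variable, and so does the number given by local minima. If these functions are ranked by their SSE, every subanalytic statistic of each of them is asymptotically either zero or equivalent to $\xi n^{-\alpha}$. The coefficient $\xi$ and the rational exponent $\alpha$ are functions of a Gaussian process (theorem \ref{main}).
\item If the training error of one of these functions is $c-(\xi+o(1))n^{-\alpha}$, where $c$ is its limit, then its test error is
\[
c+\big((2\alpha-1)\xi+o(1)\big)n^{-\alpha}
\]
(corollary \ref{state}). Akaike's symmetry between the two errors is the case $\alpha=1$.
\item Assume (\ref{well}), and let $c$ be smaller than the first positive stationary value of $K$. Then
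\[
\sup\left\{\Vert f_\theta-f_0\Vert_2^2:\ \theta\mbox{ stationary for }L_n,\ K(\theta)\le c\right\}=O_P(1/n).
\]
Projected gradient descent started in $\{K\le c\}$ reaches this accuracy in $o(n)$ steps (theorem \ref{descent}).
\end{enumerate}
Unlike the bounds of \cite{Mei,Li,Loh}, these results concern a fixed model. Their constants are not explicit, and the limit laws are not given in closed form.

The paper has four further sections. Section 2 derives the limit theorem from an interpolation property, and section 3 proves this property. Section 4 deals with gradient descent. Section 5 applies the results to neural networks with redundant hidden units.

\section{Asymptotic distribution of the stationary points}
\subsection{Assumptions and definitions}
The argument does not use the form of the square loss, so we consider a general contrast $\ell_\theta=\ell_\theta(X,Y)$, with empirical mean $L_n(\theta)$ and expectation $K(\theta)$. We fix a minimizer $\theta_0$ of $K$ and normalize the contrast by $\ell_{\theta_0}=0$, so that $K\ge0$.
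\begin{description}
\item[H-1] $\Theta\subset\R^p$ is compact, convex and semialgebraic.
\item[H-2] There is a bounded open set $\Omega\subset\mathbb C^p$ containing $\Theta$ on which $\ell$ has a measurable extension that is holomorphic in $\theta$, real for real $\theta$, and satisfies $E\sup_{\theta\in\Omega}|\ell_\theta|^2<\infty$.
\item[H-3] For $\theta,\theta'\in\Theta$, if $\ell_\theta-\ell_{\theta'}$ is a.s.\ constant, then it is a.s.\ zero.
\end{description}
The contrast (\ref{LS}) of an analytic model satisfies these assumptions. Indeed, $\ell_\theta=(f_\theta-f_0)(f_\theta+f_0-2Y)$, and
\[
\Var(\ell_\theta-\ell_{\theta'}|X)=4(f_\theta(X)-f_{\theta'}(X))^2\Var(Y|X).
\]

\begin{definition}
Two parameters have the same \emph{fit} if $\ell_\theta=\ell_{\theta'}$ a.s. For least squares, a fit is therefore a regression function in $L^2(Q)$.

A point $\theta\in\Theta$ is \emph{stationary} for a function $L$ if $\nabla L(\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$. A fit is \emph{stationary} if one of its parameters is stationary. It is \emph{locally optimal} if one of its parameters is a local minimizer of $L$ on $\Theta$, not necessarily strict.
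\end{definition}
If a differentiable curve in $\Theta$ passes through a stationary point at an interior time, the derivative of $L$ along the curve vanishes at that time.

Consider the real separable Hilbert space of square integrable holomorphic functions on $\Omega$ that are real at real points, with norm $\Vert\cdot\Vert$. By Cauchy's estimates, this norm controls each derivative uniformly on compact subsets of $\Omega$. By H-2, $\Gamma=(\ell_\theta-K(\theta))_{\theta\in\Omega}$ is a centered square integrable random element of this space.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of its covariance operator, let $e_1,e_2,\dots$ be corresponding orthonormal eigenvectors, and let $\HH$ be their closed span. Then $\Gamma\in\HH$ a.s., and
\begin{equation}\label{var}
\Var(\ell_\theta-\ell_{\theta'})=\sum_i\lambda_i\,(e_i(\theta)-e_i(\theta'))^2.
\end{equation}
Likewise $\sum_i\lambda_ie_i(\theta_0)^2=0$, so all elements of $\HH$ vanish at $\theta_0$. We discard the case $\HH=\{0\}$, in which there is only one fit.

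By the central limit theorem in Hilbert spaces,
\[
Z_n=\sqrt n\,(L_n-K)
\]
converges in distribution in $\HH$ to a Gaussian element $Z$, whose coordinates $\langle Z,e_i\rangle$ are independent with laws $\mathcal N(0,\lambda_i)$. We use Skorokhod's representation and \emph{assume that $Z_n\to Z$ a.s.} This preserves the law of each $L_n$. The almost sure limits below are thus statements of convergence in distribution for the original sample.

For $s>0$ and $z\in\HH$, put
\[
L_{s,z}=K+sz,\qquad\mbox{so that }L_n=L_{n^{-1/2},Z_n}.
\]
Let $\HH_N$ be the span of $e_1,\dots,e_N$, identified with $\R^N$. The following property is proved in section 3.

\begin{proposition}[Interpolation property]\label{interp}
Assume H-1 and H-2. For every integer $m$ there are an integer $N$ and bounded linear maps $R_{\theta,\theta'}:\HH\to\HH_N$, continuous in $(\theta,\theta')\in\Theta^2$ for the operator norm, with the following property. For all $\zeta\in\HH$, the functions $\zeta$ and $R_{\theta,\theta'}\zeta$ have the same partial derivatives of orders $0,\dots,m$ at $\theta$ and at $\theta'$.
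\end{proposition}

Write $C_R=\sup\Vert R_{\theta,\theta'}\Vert$ and $\Phi=(e_1,\dots,e_N):\Theta\to\R^N$. The proposition and (\ref{var}) give
\begin{equation}\label{lip}
\begin{gathered}
|\zeta(\theta)-\zeta(\theta')|\le C_R\Vert\zeta\Vert\,|\Phi(\theta)-\Phi(\theta')|,\\
\lambda_N|\Phi(\theta)-\Phi(\theta')|^2\le\Var(\ell_\theta-\ell_{\theta'}).
\end{gathered}
\end{equation}
By (\ref{var}), (\ref{lip}) and H-3, \emph{the fits are exactly the fibers of $\Phi$}. With $\zeta=Z_n$ and $\theta'=\theta_0$, (\ref{lip}) also bounds the normalized empirical process uniformly, as the Donsker condition does in \cite{Rynkiewicz}.

\subsection{Two lemmas on subanalytic functions}
A set or a function is called \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions to $\Theta$ of functions analytic near $\Theta$. It is closed under Boolean operations and quantification over real variables. We use the following standard facts (see \cite{BM} and \cite{DM}).
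\begin{description}
\item[D-1] The finite members of a definable family of sets have bounded cardinality. A discrete or countable definable set is finite. A definable family of nonempty sets has a definable selection.
\item[D-2] A definable subset of $\R^N$ has empty interior if and only if its dimension is less than $N$, and it is then negligible. If $A$ is definable and nonempty, $\dim(\bar A\setminus A)<\dim A$. A definable subset of $\R^N\times\R$ of dimension at most $N$ has a finite fiber over almost every point of $\R^N$. A definable function on an open set is $C^1$ outside a closed definable set with empty interior.
\item[D-3] A definable function of $s>0$ is given near $0$ by a convergent Puiseux series. So it either vanishes near $0$ or is equivalent to $\xi s^a$, with $\xi\neq0$ and $a\in\mathbb Q$. The series may be differentiated term by term.
\item[D-4] If $A$ is definable and $\theta\in\bar A$, there is an analytic arc $\gamma$ with $\gamma(0)=\theta$ and $\gamma(t)\in A$ for small $t>0$.
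\item[D-5] A definable set has a finite partition into connected definable $C^2$ submanifolds, called strata. The strata of $\Theta$ and of $\Phi(\Theta)$ can be chosen so that $\Phi$ maps each stratum of $\Theta$ submersively onto a stratum of $\Phi(\Theta)$.
\end{description}

\begin{lemma}\label{generic}
Let $\chi:(0,\infty)\times\R^N\to\R$ be definable. For almost every $u_0\in\R^N$, there are $s_0>0$ and a closed ball $B$ centered at $u_0$ such that $\chi$ is continuous on $(0,s_0]\times B$, and $\chi(s,u)$ has a limit in $[-\infty,\infty]$ as $(s,u)\to(0,u_0)$.
\end{lemma}
\begin{proof}
By D-2, the set of discontinuities has dimension at most $N$, so its closure meets $\{s=0\}$ in a set of dimension less than $N$. This gives the first claim.

For the second, replace $\chi$ by $\chi/(1+|\chi|)$. Its graph has dimension $N+1$, so the closure of the graph meets $\{s=0\}$ in a set of dimension at most $N$. Hence, for almost every $u_0$, the set of cluster values of $\chi$ at $(0,u_0)$ is finite. By the first claim it is also a decreasing intersection of compact intervals, so it is a single point.
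\end{proof}

Say that $\theta\in\Theta$ is an \emph{$m$-minimizer} of $L$ if
\[
\liminf_{\theta'\to\theta,\ \theta'\in\Theta}\frac{L(\theta')-L(\theta)}{|\theta'-\theta|^m}\ge0.
\]
This property depends only on the derivatives of $L$ at $\theta$ up to order $m$. Local minimizers are $m$-minimizers, and $m$-minimizers are stationary for $m\geq1$. Let $\HH^{(m)}$ be the set of $z\in\HH$ such that, for all $s>0$, every $m$-minimizer of $L_{s,z}$ is a local minimizer.

\begin{lemma}\label{order}
The sets $\HH^{(m)}$, $m\ge2$, are universally measurable, and their union is $\HH$.
\end{lemma}
\begin{proof}
The complement of $\HH^{(m)}$ is the projection of a Borel subset of $\HH\times(0,\infty)\times\Theta$, so it is universally measurable.

Fix $z$ and consider the definable function
\[
\mu(s,\theta,r)=L_{s,z}(\theta)-\min\{L_{s,z}(\theta'):\theta'\in\Theta,\ |\theta'-\theta|\le r\}.
\]
If $\theta$ is not a local minimizer, then $\mu\sim\xi r^a$ as $r\to0$, with $\xi>0$. The exponent $a=\lim_{r\to0}r\partial_r\mu/\mu$ is a definable function of $(s,\theta)$ with rational values. By D-1 it takes finitely many values. An $m$-minimizer satisfies $\mu=o(r^m)$, so $z\in\HH^{(m)}$ as soon as $m$ exceeds all these values.
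\end{proof}

\subsection{The limit theorem}
A \emph{statistic} is a definable function $\psi(\theta,v)$ on $\Theta\times\R$ that depends on $\theta$ only through its fit. It will be evaluated at $v=L_n(\theta)$. Examples are $v-c$ and $K(\theta)-c$ for a constant $c$, and the distance from the fit of $\theta$, seen as a subset of $\Theta$, to the set $\{K=0\}$.

\begin{theorem}\label{main}
Assume H-1, H-2 and H-3, and let $\psi$ be a statistic. Almost surely, there are an integer $M$ and a set $J\subset\{1,\dots,M\}$ with the following properties.
\begin{enumerate}
\item[(i)] For all large $n$, $L_n$ has exactly $M$ stationary fits and takes distinct values on them. Let $\hat\theta_{n,1},\dots,\hat\theta_{n,M}$ represent them, in increasing order of $L_n$.
\item[(ii)] For all large $n$, the fit of rank $j$ is locally optimal if and only if $j\in J$.
\item[(iii)] For each $j$, the sequence $\psi(\hat\theta_{n,j},L_n(\hat\theta_{n,j}))$ either vanishes for all large $n$ or is equivalent to $\xi n^{-\alpha}$, with $\xi\ne0$ and $\alpha\in\mathbb Q$.
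\end{enumerate}
The objects $M$, $J$, $\xi$, $\alpha$ and the alternative in (iii) are measurable functions of $Z$. They are unchanged if $L_n$ is replaced by $K+n^{-1/2}Z$.
\end{theorem}

In particular, the numbers of stationary fits and of locally optimal fits converge jointly in distribution to $(M,|J|)$. These numbers are measurable, by the projection argument of lemma \ref{order}.

\begin{proof}
\emph{Reduction.} Call $z\in\HH$ \emph{stable} if the two following conditions hold.
\begin{enumerate}
\item[(a)] For all small $s$ and all $z'$ in a fixed neighborhood of $z$, the functions $L_{s,z'}$ have the same finite number of stationary fits, with distinct values, and the same ranks are locally optimal.
\item[(b)] Let $\psi_j(s,z')$ be the value of the statistic at the fit of rank $j$. The functions $\mathbf 1\{\psi_j=0\}$ and $s^{-a}\psi_j$, $a\in\mathbb Q$, have limits in $[-\infty,\infty]$ as $(s,z')\to(0,z)$.
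\end{enumerate}
Condition (a) defines an open set. Within it, (b) says that countably many oscillations vanish, and these are upper semicontinuous functions of $z$. So the stable points form a Borel set, on which the limits are continuous. If $Z$ is stable, all the conclusions follow from (a), (b), and D-3 applied to $s\mapsto\psi_j(s,Z)$.

It remains to show that $Z$ is a.s.\ stable. Fix $m\ge2$ and take $N$ and $R$ from proposition \ref{interp}. We will prove the following claim.
\begin{quote}
For every $z\in\HH$ and almost every $u_0\in\HH_N$, if $z+u_0\in\HH^{(m)}$, then $z+u_0$ is stable.
\end{quote}
The first $N$ coordinates of $Z$ have a density and are independent of the others. By the claim and Fubini's theorem, the probability that $Z$ is an unstable point of $\HH^{(m)}$ is zero. Lemma \ref{order} then completes the proof.

\medskip
\emph{Critical points.} Stratify $\Phi$ as in D-5. Each function $L=L_{s,z}$ is constant on fits, so $L=\bar L\circ\Phi$ on $\Theta$. Let $\theta\in\Theta$, let $\eta=\Phi(\theta)$, and let $S$ be the stratum of $\eta$. By the submersion property, $\Phi$ has a local $C^2$ section $\varsigma$ over $S$ with $\varsigma(\eta)=\theta$. Near $\eta$ we have $\bar L|_S=L\circ\varsigma$, so $\bar L|_S$ is $C^2$.

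We call $\eta$ \emph{critical} for $L$ if the differential of $\bar L|_S$ vanishes at $\eta$, and \emph{nondegenerate} if moreover its Hessian is invertible. Strata of dimension zero count as nondegenerate critical points. The formula $\bar L|_S=L\circ\varsigma$ shows that both properties are determined by the first two derivatives of $L$ at any single point of $\Phi^{-1}(\eta)$. It also shows that the image of a stationary point is critical.

\medskip
\emph{Finite-dimensional perturbations.} Fix $z$ and consider the definable family
\[
\bar L_{s,z+u}(\eta)=\bar L_{s,z}(\eta)+s\langle u,\eta\rangle,\qquad s>0,\ u\in\R^N.
\]
For each $s$ and almost every $u$, all its critical points are nondegenerate. To see this, write a stratum locally as a graph over some of the coordinates, fix the other coordinates of $u$, and apply Sard's theorem to the gradient map, which is $C^1$ between spaces of equal dimension. By D-1 the number $r(s,u)$ of critical points is then finite and uniformly bounded.

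Enumerate these points definably as $\eta_1(s,u),\dots,\eta_r(s,u)$, with values $V_1\le\dots\le V_r$. On an open set where $\eta_j$ is $C^1$ and stays in one stratum, criticality gives $\nabla_uV_j=s\eta_j$. Hence two values $V_i$ and $V_j$ with $i\neq j$ cannot coincide on an open set. The exceptional set of $(s,u)$ with a degenerate critical point or two equal values therefore has empty interior.

Outside this set, give $\eta_j(s,u)$ the first of the following \emph{types} that applies:
\begin{itemize}
\item type 3 if $\Phi^{-1}(\eta_j)$ contains a local minimizer of $L_{s,z+u}$;
\item type 2 if it contains an $m$-minimizer;
\item type 1 if it contains a stationary point;
\item type 0 otherwise.
\end{itemize}
Select definably a point $\theta_j(s,u)\in\Phi^{-1}(\eta_j)$ with the property that defines the type. For type 3, select also $\rho_j(s,u)>0$ such that $\theta_j$ minimizes $L_{s,z+u}$ over the points of $\Theta$ within distance $\rho_j$ of it.

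Extend all these functions by $0$ where they are undefined. Apply lemma \ref{generic} to their coordinates, to the types, to the indices of the strata containing the $\eta_j$, and to the indicator of the exceptional set. For almost every $u_0$ we get a box $(0,s_0]\times B$ on which they are all continuous. The integer-valued ones are then constant on the box, which therefore avoids the exceptional set. Discarding another negligible set of $u_0$, we may also assume that the functions
\begin{equation}\label{limits}
\mathbf 1\{\psi(\theta_j,V_j)=0\}\quad\mbox{and}\quad s^{-a}\psi(\theta_j,V_j),\ a\in\mathbb Q,
\end{equation}
have limits at $(0,u_0)$.

Fix such a $u_0$ with $z+u_0\in\HH^{(m)}$, and rename $z+u_0$ as $z$. Thus $B$ is a ball centered at $0$, of radius $\epsilon$ say. Type 2 does not occur at $u=0$, so it does not occur on the box.

\medskip
\emph{Arbitrary perturbations.} Fix $s\le s_0$ and $\zeta\in\HH$ with $\Vert\zeta\Vert\le\epsilon/C_R$. We drop $s$ from the notation and write $L_u=L_{s,z+u}$ and $\tilde L=L_{s,z+\zeta}$. For all $\theta,\theta'\in\Theta$, proposition \ref{interp} gives
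\begin{equation}\label{match}
u=R_{\theta,\theta'}\zeta\in B,\quad\mbox{and $\tilde L$ agrees with $L_u$ to order $m$ at $\theta$ and $\theta'$.}
\end{equation}

Let $P_j=\eta_j(B)$, which is a compact subset of one stratum. For a given $\eta$, the set of $u\in B$ such that $\eta$ is critical for $L_u$ is convex, because this condition is affine in $u$. This set is also the disjoint union of the closed sets $\{u\in B:\eta_j(u)=\eta\}$, so at most one of them is nonempty. Hence the sets $P_j$ are pairwise disjoint, and
\begin{equation}\label{branch}
\mbox{if $\eta\in P_j$ is critical for $L_u$, with $u\in B$, then $\eta=\eta_j(u)$.}
\end{equation}

Let $t\in[0,1]$. By (\ref{match}) applied to $t\zeta$, every critical point of $L_{s,z+t\zeta}$ is nondegenerate and lies in $P_1\cup\dots\cup P_r$. The number of these points in the compact set $P_j$ is therefore finite, and it is locally constant in $t$. Indeed, each of them has a unique continuation by the implicit function theorem. The continuation remains in $P_j$, since it remains in the union of the disjoint compact sets $P_i$. By compactness of $P_j$, no other critical point appears there for nearby $t$.

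At $t=0$ this number is one, by (\ref{branch}). So $\tilde L$ has exactly $r$ critical points $\tilde\eta_1,\dots,\tilde\eta_r$, with $\tilde\eta_j\in P_j$.

\medskip
\emph{Ranks.} Let $i<j$, choose $\theta\in\Phi^{-1}(\tilde\eta_i)$ and $\theta'\in\Phi^{-1}(\tilde\eta_j)$, and put $u=R_{\theta,\theta'}\zeta$. By (\ref{match}) and (\ref{branch}), $\tilde\eta_i=\eta_i(u)$ and $\tilde\eta_j=\eta_j(u)$ for the same $u$. Hence
\[
\tilde L(\theta)=V_i(u)<V_j(u)=\tilde L(\theta').
\]

\medskip
\emph{Types.} We show that the fit $\Phi^{-1}(\tilde\eta_j)$ is stationary for $\tilde L$ exactly when $\eta_j$ has type 1 or 3, and locally optimal exactly when $\eta_j$ has type 3.

Let $\theta\in\Phi^{-1}(\tilde\eta_j)$ and $u=R_{\theta,\theta}\zeta$. As above,
\begin{equation}\label{same}
\Phi(\theta)=\eta_j(u),\qquad\tilde L(\theta)=V_j(u).
\end{equation}
If $\theta$ is stationary for $\tilde L$, it is stationary for $L_u$, and the type is at least 1. If $\theta$ is a local minimizer of $\tilde L$, it is an $m$-minimizer of $L_u$. The type is then at least 2, hence equal to 3.

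Conversely, suppose that the type is 1 or 3. The continuous map
\[
u\mapsto R_{\theta_j(u),\theta_j(u)}\zeta
\]
sends $B$ into $B$, so it has a fixed point $u^*$ by Brouwer's theorem. The point $\theta^*=\theta_j(u^*)$ is stationary for $L_{u^*}$, hence for $\tilde L$ by (\ref{match}). Its image is a critical point of $\tilde L$ in $P_j$, so $\Phi(\theta^*)=\tilde\eta_j$.

Suppose finally that the type is 3. For $\theta'\in\Theta$, put $u=R_{\theta^*,\theta'}\zeta$. By (\ref{match}) and (\ref{branch}) we have $\eta_j(u)=\tilde\eta_j$, so $\theta_j(u)$ and $\theta^*$ have the same fit. As $\theta'\to\theta^*$ we have $u\to u^*$, and by continuity $|\theta'-\theta_j(u)|\le\rho_j(u)$ for $\theta'$ close to $\theta^*$. For such $\theta'$,
\[
\tilde L(\theta')=L_u(\theta')\ge L_u(\theta_j(u))=L_u(\theta^*)=\tilde L(\theta^*).
\]
Thus $\theta^*$ is a local minimizer of $\tilde L$.

This proves (a). By (\ref{same}), the statistic at $\tilde\eta_j$ equals $\psi(\theta_j(s,u),V_j(s,u))$ for some $u$ with $|u|\le C_R\Vert\zeta\Vert$. So (b) follows from the existence of the limits in (\ref{limits}), and $z$ is stable.
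\end{proof}

\subsection{Training error and test error}
The function $K$ is constant on each stratum of the definable set of its stationary points, so it has finitely many stationary values. We denote by $c_*$ the smallest positive one, with $c_*=\infty$ if there is none. Some of the results below use one more assumption.
\begin{description}
\item[H-4] There is a constant $C$ such that $\Var\ell_\theta\le CK(\theta)$ on $\Theta$.
\end{description}
It holds in a well specified analytic model, since $E\ell_\theta^2=E(f_\theta-f_0)^4+4\sigma^2K(\theta)$.

\begin{corollary}\label{state}
Assume H-1, H-2 and H-3. Almost surely, for each $j\le M$ there is a stationary value $c_j$ of $K$ such that either $L_n(\hat\theta_{n,j})=K(\hat\theta_{n,j})=c_j$ for all large $n$, or
\[
n^{\alpha_j}\big(c_j-L_n(\hat\theta_{n,j})\big)\to\xi_j,\qquad
n^{\alpha_j}\big(K(\hat\theta_{n,j})-c_j\big)\to(2\alpha_j-1)\xi_j,
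\]
with $\xi_j\neq0$ and a rational $\alpha_j\ge1/2$. In the second case, if H-4 holds and $c_j=0$, then $\alpha_j\ge1$.
\end{corollary}
\begin{proof}
Apply theorem \ref{main} to the statistics $v-c$ and $K(\theta)-c$, for all stationary values $c$. It is then enough to treat the family $L_{s,Z}$.

Select definably a stationary point $\theta(s)$ in the fit of rank $j$. By D-3 it is $C^1$ for small $s$ and has a limit, which is stationary for $K$. Let $c_j$ be the value of $K$ at this limit, and put $V(s)=L_{s,Z}(\theta(s))$. Stationarity gives $\nabla L_{s,Z}(\theta(s))\cdot\theta'(s)=0$, so
\[
V'(s)=Z(\theta(s)),\qquad K(\theta(s))=V(s)-sV'(s).
\]
If $V$ is constant near $0$, we are in the first case. Otherwise $c_j-V\sim\xi_js^a$, with $a\ge1$ because $V'$ is bounded. Then $K(\theta(s))-c_j=(a-1+o(1))\xi_js^a$, and we take $\alpha_j=a/2$.

If H-4 holds and $c_j=0$, then (\ref{lip}) gives
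\[
a|\xi_j|s^{a-1}\sim|Z(\theta(s))|\le C\Vert Z\Vert\sqrt{K(\theta(s))}=O(s^{a/2}),
\]
so $a\ge2$.
\end{proof}

For $\alpha=2/3$ the ratio $2\alpha-1$ equals $1/3$. This agrees with the ratio of the expected Gibbs errors in the misspecified example of \cite{Watanabe10}.

\begin{corollary}\label{wellcor}
In a well specified analytic model, almost surely, for each $j$ with $c_j=0$ there is $h_j\in L^2(Q)$ such that
\[
\sqrt n\,(f_{\hat\theta_{n,j}}-f_0)\to h_j\ \mbox{in }L^2(Q),\qquad -nL_n(\hat\theta_{n,j})\to\Vert h_j\Vert_2^2 .
\]
If $h_j\ne0$, then $h_j/\Vert h_j\Vert_2\in\mathcal D$.
\end{corollary}
\begin{proof}
By corollary \ref{state}, $nK(\hat\theta_{n,j})$ and $-nL_n(\hat\theta_{n,j})$ have the same finite limit. Define a bounded operator $T:L^2(Q)\to\HH$ by $Tg=-E[\varepsilon g(X)\Gamma]/(2\sigma^2)$. Since $\ell_\theta=(f_\theta-f_0)^2-2\varepsilon(f_\theta-f_0)$,
\begin{equation}\label{T}
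(Tg)(\theta)=\langle g,f_\theta-f_0\rangle.
\end{equation}
Proposition \ref{interp} then gives $f_\theta-f_0=T^*R_{\theta,\theta}^*\Phi(\theta)$. Moreover $|\Phi|\le C\sqrt K$, by (\ref{lip}) and H-4. As $R$ is continuous, the sequence $\sqrt n(f_{\hat\theta_{n,j}}-f_0)$ stays in a compact subset of $L^2(Q)$.

Apply theorem \ref{main} to the statistics (\ref{T}), with $g$ in a countable dense set. Each sequence $\sqrt n\langle g,f_{\hat\theta_{n,j}}-f_0\rangle$ is bounded, so it converges by (iii). Hence there is only one cluster point $h_j$. The last claim follows from the definition of $\mathcal D$.
\end{proof}

\section{Interpolation property for $\HH$}
This section proves proposition \ref{interp}. The use of Noetherianity to reduce a singular model to finitely many analytic functions is familiar from \cite{Watanabe09}. We need a version for derivatives at two points, with bounds, and we obtain it from Cartan's division theorem (\cite{GR}, chapter II, section D), in the following form.

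\begin{quote}
Let $F_1,\dots,F_N$ be holomorphic maps from a neighborhood $W$ of a point $\omega$ into $\mathbb C^q$. There are a neighborhood $W'\subset W$ of $\omega$ and a constant $C$ with the following property. If $F:W\to\mathbb C^q$ is bounded and holomorphic, and its germ at $\omega$ belongs to the module generated by the germs of the $F_j$, then $F=\sum_jh_jF_j$ on $W'$, with $h_j$ holomorphic and $\sup_{W'}|h_j|\le C\sup_W|F|$.
\end{quote}

\begin{proof}[Proof of proposition \ref{interp}]
For $\zeta\in\HH$, let $D\zeta:\Omega^2\to\mathbb C^q$ be the holomorphic map
\[
D\zeta(\theta,\theta')=\big(\partial^\nu\zeta(\theta),\partial^\nu\zeta(\theta')\big)_{|\nu|\le m}.
\]
Fix $\omega\in\Theta^2$ and a neighborhood $W$ of $\omega$ that is relatively compact in $\Omega^2$. By Cauchy's estimates, there is a relatively compact open set $\Omega'\subset\Omega$ such that $\sup_W|De_i|^2\le C\int_{\Omega'}|e_i|^2$ for all $i$. Bessel's inequality, applied to the real and imaginary parts of the evaluation functionals, shows that $\sum_i|e_i|^2$ is bounded on $\Omega'$. Hence
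\begin{equation}\label{HS}
\sum_i\sup_W|De_i|^2<\infty.
\end{equation}

The ring of holomorphic germs at $\omega$ is Noetherian. So the module generated by the germs of all the $De_i$ is generated by those with $i\le N$, for some $N$. By Cartan's theorem and (\ref{HS}), on a neighborhood $W'$ of $\omega$ we have
\[
De_i=\sum_{j\le N}h_{ij}\,De_j\ \mbox{ for all }i,\qquad\sum_{i}\sum_{j\le N}\sup_{W'}|h_{ij}|^2<\infty.
\]
For $\omega'\in W'\cap\Theta^2$, define
\[
R_{\omega'}\zeta=\sum_{j\le N}\Big(\sum_i\langle\zeta,e_i\rangle\operatorname{Re}h_{ij}(\omega')\Big)e_j.
\]
By dominated convergence, $\omega'\mapsto R_{\omega'}$ is continuous for the operator norm. The vectors $De_i(\omega')$ are real, so
\[
D(R_{\omega'}\zeta)(\omega')=\sum_i\langle\zeta,e_i\rangle De_i(\omega')=D\zeta(\omega').
\]
This is the required identity near $\omega$, and it is preserved by convex combinations of operators. We conclude by covering $\Theta^2$ with finitely many such neighborhoods, taking the largest $N$, and using a continuous partition of unity.
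\end{proof}

\section{Rate of convergence of gradient descent}
We now bound the error of the stationary points at finite $n$, together with the time needed to reach this error. Let $\Lambda$ be a Lipschitz constant of $\nabla K$ on $\Theta$, and fix a step $\tau>0$ with $\tau\Lambda<1$. With $\Pi$ the Euclidean projection on $\Theta$, the algorithm is
\[
\theta^{i+1}=\Pi\big(\theta^i-\tau\nabla L_n(\theta^i)\big).
\]

The next lemma provides a direction in which $K$ varies at a rate comparable to its value, while the noise varies little. It adapts Whitney's observation that the secants of an analytic set are asymptotically tangent to it \cite{Whitney}. Related directions are constructed explicitly for a two-layer network in \cite{Zhou}. We take $\Phi$ and its strata as in section 2, with $m=2$.

\begin{lemma}\label{direction}
Assume H-1 to H-4. There are $\delta,C>0$ and $\nu\in(0,1/2)$ with the following property. For every $\theta\in\Theta$ with $0<K(\theta)\le\delta$, there is a vector $v$ tangent at $\theta$ to its stratum such that
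\[
\nabla K(\theta)\cdot v=K(\theta),\qquad|v|\le CK(\theta)^\nu,
\]
and $|\nabla\zeta(\theta)\cdot v|\le C\Vert\zeta\Vert\sqrt{K(\theta)}$ for all $\zeta\in\HH$.
\end{lemma}
\begin{proof}
By proposition \ref{interp}, $|\nabla\zeta(\theta)\cdot v|\le C_R\Vert\zeta\Vert\,|d\Phi_\theta(v)|$. By (\ref{lip}) and H-4, $|\Phi|\le C_0\sqrt K$ for some $C_0>0$.

Fix a stratum $A$. For $\theta\in A$ with $K(\theta)>0$, call a tangent vector $v$ admissible if $\nabla K(\theta)\cdot v=K(\theta)$ and $|d\Phi_\theta(v)|\le C_0\sqrt{K(\theta)}$. Let $\mu(\theta)$ be the smallest length of an admissible vector, truncated at $1$, with $\mu(\theta)=1$ if there is none. The function $\mu$ is definable. We claim that it tends to $0$ as $K(\theta)\to0$.

If not, compactness and D-4 give $\epsilon>0$ and an analytic arc $\gamma$ with $K(\gamma(0))=0$ such that $\gamma(t)\in A$, $K(\gamma(t))>0$ and $\mu(\gamma(t))\ge\epsilon$ for small $t>0$. Let $a$ and $b$ be the orders of vanishing of $K\circ\gamma$ and $\Phi\circ\gamma$ at $0$. Both are finite, because $\gamma(t)$ and $\theta_0$ have different fits, and $2b\ge a$. The tangent vector
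\[
v=\frac{K(\gamma(t))}{(K\circ\gamma)'(t)}\,\gamma'(t)=\frac{1+o(1)}{a}\,t\gamma'(t)
\]
tends to $0$ and satisfies $\nabla K\cdot v=K$ and $|d\Phi(v)|=(b/a+o(1))|\Phi(\gamma(t))|$. The last quantity is at most $(1/2+o(1))C_0\sqrt K$ if $2b=a$, and is $o(\sqrt K)$ if $2b>a$. So $v$ is admissible for small $t$, a contradiction.

The definable function $r\mapsto\sup\{\mu(\theta):\theta\in A,\ 0<K(\theta)\le r\}$, with $\sup\emptyset=0$, therefore tends to $0$. By D-3 it is $O(r^\nu)$ for some $\nu\in(0,1/2)$. The lemma follows, since there are finitely many strata.
\end{proof}

\begin{theorem}\label{descent}
Assume H-1 to H-4, and let $0<c<c_*$. There are constants $\epsilon,C>0$ and $\kappa>1$, independent of $n$, such that the following holds on the event $\Vert Z_n\Vert\le\epsilon\sqrt n$. For every starting point $\theta^0\in\Theta$ with $K(\theta^0)\le c$ and every $i\ge1$,
\[
K(\theta^i)\le C\left(\frac1{i^{\kappa}}+\frac{\Vert Z_n\Vert^2}{n}\right).
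\]
In particular, on this event every stationary point $\theta$ of $L_n$ with $K(\theta)\le c$ satisfies $K(\theta)\le C\Vert Z_n\Vert^2/n$.
\end{theorem}

Since $E\Vert Z_n\Vert^2=\sum_i\lambda_i$, the event has probability $1-O(1/n)$, and the excess risk is $O_P(1/n)$ at all times $i\ge n^{1/\kappa}$.

\begin{proof}
Put $r=\Vert Z_n\Vert/\sqrt n\le\epsilon$. By (\ref{lip}) and H-4, $|L_n-K|\le C_1r\sqrt K$ on $\Theta$. The first and second derivatives of $L_n-K$ are $O(r)$, so $\nabla L_n$ is $1/\tau$-Lipschitz if $\epsilon$ is small.

Let $G(\theta)$ be the distance from $-\nabla L_n(\theta)$ to the normal cone of $\Theta$ at $\theta$, and let $\Delta=\theta^{i+1}-\theta^i$. The vector $-\Delta/\tau-\nabla L_n(\theta^i)$ is normal to $\Theta$ at $\theta^{i+1}$. Hence $G(\theta^{i+1})\le2|\Delta|/\tau$ and $\nabla L_n(\theta^i)\cdot\Delta\le-|\Delta|^2/\tau$, which gives
\begin{equation}\label{decrease}
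L_n(\theta^i)-L_n(\theta^{i+1})\ge\frac{|\Delta|^2}{2\tau}\ge\frac\tau8\,G(\theta^{i+1})^2.
\end{equation}
Fix $c'\in(c,c_*)$. As $L_n$ decreases along the iterates, they all satisfy $K\le c'$ if $\epsilon$ is small.

Call $\theta$ \emph{far} if $C_2r^2<K(\theta)\le c'$. If $C_2$ is large enough, every far point satisfies $K/2\le L_n\le2K$. If moreover $K(\theta)\le\delta$, the vector of lemma \ref{direction} satisfies $\nabla L_n(\theta)\cdot v\ge K(\theta)/2$. Normal vectors are orthogonal to $v$, so $G(\theta)\ge K(\theta)/(2|v|)$.

On the compact set $\{\delta\le K\le c'\}$, the distance from $-\nabla K$ to the normal cone is positive and lower semicontinuous. So $G$ has a positive lower bound there if $\epsilon$ is small. Altogether, for some constant $C_3>0$,
\begin{equation}\label{loj}
G(\theta)\ge C_3\,L_n(\theta)^{1-\nu}\quad\mbox{at every far point.}
\end{equation}

Write $a_l=L_n(\theta^l)$. If $\theta^i$ is not far, the bound holds. If $\theta^i$ is far but some earlier $\theta^l$ is not, then $K(\theta^i)\le2a_i\le2a_l\le Cr^2$.

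In the remaining case $\theta^0,\dots,\theta^i$ are all far, and we use the usual \L ojasiewicz argument (see \cite{AB}). With $q=1-2\nu\in(0,1)$, (\ref{decrease}) and (\ref{loj}) give $a_l\ge a_{l+1}(1+C_4a_{l+1}^q)$ for $l<i$. The $a_l$ are positive and bounded, so
\[
a_{l+1}^{-q}-a_l^{-q}\ge a_{l+1}^{-q}\left(1-(1+C_4a_{l+1}^q)^{-q}\right)\ge C_5>0.
\]
Hence $K(\theta^i)\le2(C_5i)^{-1/q}$, and we take $\kappa=1/q$.

Finally, a stationary point is a fixed point of the algorithm, so the last claim follows by letting $i\to\infty$.
\end{proof}

The theorem does not say which stationary fit the algorithm selects, and we do not prove that this selection has a limit law.

\section{Application to regression with neural networks}
\subsection{The model}
Consider a feedforward network of any fixed depth and width, whose transfer function is real analytic on $\R$. Examples are the hyperbolic tangent, the logistic function, softplus and GELU. If $X$ is bounded and $\Theta$ is a closed ball, the model is analytic. Indeed, $(\theta,x)\mapsto f_\theta(x)$ is real analytic, so it has a bounded holomorphic extension near every compact set.

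Theorem \ref{main} and corollary \ref{state} therefore apply as soon as $EY^2<\infty$ and $\Var(Y|X)>0$. Under (\ref{well}), so do corollary \ref{wellcor} and theorem \ref{descent}. No linear independence condition on the hidden units is needed.

ReLU networks are not covered. Nor can the bound on the weights be removed from corollary \ref{wellcor}: without it, two redundant sigmoid units make the likelihood ratio grow at least like $\log n$ \cite{Fukumizu03}.

We now turn to the perceptron studied in \cite{Rynkiewicz},
\[
f_\theta(x)=\beta+\sum_{i=1}^ka_i\phi(w_i^Tx+b_i),\qquad\phi=\tanh,
\]
with output weights of either sign. We assume (\ref{well}), and denote by $k_0$ the smallest number of hidden units that realizes $f_0$.
\begin{description}
\item[H-5] The support of $Q$ is bounded and has nonempty interior.
\item[H-6] $\Theta$ is a closed ball centered at $0$. Its interior contains the parameter obtained by completing with zeros a representation $\vartheta^0$ of $f_0$ with $k_0$ units.
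\end{description}

\subsection{Asymptotic number of local minima}
When $k=k_0$, the classical theory gives a single locally optimal fit near $f_0$. One redundant unit is enough to change this.

\begin{theorem}\label{mlp}
Assume (\ref{well}), H-5 and H-6, and let $0<c<c_*$. Consider the distinct functions $f_\theta$ such that $\theta$ is a local minimizer of the SSE and $\Vert f_\theta-f_0\Vert_2^2\le c$. Their largest distance to $f_0$ is $O_P(n^{-1/2})$, and their number converges in distribution to a finite variable $M_0$, which does not depend on $c$. If $k>k_0$, then $P(M_0\ge r)>0$ for every integer $r$.
\end{theorem}
\begin{proof}
The first two claims follow from theorems \ref{descent} and \ref{main} and corollary \ref{state}, with $M_0=|\{j\in J:c_j=0\}|$.

For the last claim, we construct a ball of $\HH$ such that, for $z$ in this ball and $s$ small, $L_{s,z}$ has at least $r$ locally optimal fits with $K=O(s^2)$. This is enough, because $M_0$ can be computed from the family $L_{s,Z}$, and $Z$ belongs to any given ball with positive probability.

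\medskip
\emph{Linear independence.} Let $\mathcal T\subset L^2(Q)$ be the span of the first derivatives of the $k_0$-unit network at $\vartheta^0$. These derivatives are linearly independent as functions on $\R^d$ \cite{Fukumizu96}, hence in $L^2(Q)$ by H-5 and analyticity.

Put $q=k-k_0$, and write $\phi_\omega(x)=\phi(w^Tx+b)$ for $\omega=(w,b)$. Choose small vectors $\omega_{li}$, for $l\le r$ and $i\le q$, each with $w\ne0$. We require that no two of them are proportional, and that none is proportional to the vector $(w,b)$ of a true unit. Then the functions
\begin{equation}\label{indep}
\partial_\omega^\nu\phi_{\omega_{li}},\qquad|\nu|\le2,\ l\le r,\ i\le q,
\end{equation}
are linearly independent modulo $\mathcal T$.

Indeed, by H-5 a linear relation extends to an identity between meromorphic functions on $\mathbb C^d$. The terms attached to one vector $\omega_{li}=(w,b)$ add up to $\sum_{j=0}^2p_j(x)\phi^{(j)}(w^Tx+b)$, where the coefficients of the polynomials $p_j$ are those of the relation. On each of the hyperplanes $w^Tx+b\in\sqrt{-1}\,\pi(\mathbb Z+1/2)$, the function $\phi^{(j)}(w^Tx+b)$ has a pole of order $j+1$. All the other terms of the relation are holomorphic at generic points of these hyperplanes. So $p_2$ vanishes on infinitely many parallel hyperplanes, and $p_2=0$. The same argument then gives $p_1=0$ and $p_0=0$.

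\medskip
\emph{A limit function with $r$ minima.} For $\chi=(g_0,\alpha_1,\dots,\alpha_q,\omega_1,\dots,\omega_q)$, with $g_0\in\mathcal T$, put
\[
h(\chi)=g_0+\sum_{i\le q}\alpha_i\phi_{\omega_i}.
\]
Let $\chi_l$ be the point with $\alpha_i=1$, $\omega_i=\omega_{li}$, and $g_0$ chosen so that $h(\chi_l)\perp\mathcal T$. By the independence of (\ref{indep}), there is $g\in L^2(Q)$ orthogonal to $\mathcal T$ such that
\[
\langle g-h(\chi_l),\partial_\omega^\nu\phi_{\omega_{li}}\rangle=0\qquad\mbox{for all }l,\ i\mbox{ and }|\nu|\le2.
\]
Thus $g-h(\chi_l)$ is orthogonal to all the first and second derivatives of $h$ at $\chi_l$. The first derivatives are linearly independent, so $\chi_l$ is a strict local minimizer of
\[
F(\chi)=\Vert h(\chi)\Vert_2^2-2\langle g,h(\chi)\rangle.
\]
The functions $h(\chi_l)$ are distinct. We can therefore choose small closed balls $B_l$ centered at $\chi_l$ such that the sets $h(B_l)$ are disjoint and $\min_{\partial B_l}F>F(\chi_l)$.

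\medskip
\emph{Reparameterization.} Let $\dot\vartheta$ be the coordinate vector of $g_0$ in the basis of $\mathcal T$ formed by the derivatives above. Let $\theta(s,\chi)$ be the network made of the $k_0$-unit network with parameter $\vartheta^0+s\dot\vartheta$ and of $q$ further units, with output weights $s\alpha_i$ and inner weights $\omega_i$.

The map $\chi\mapsto\theta(s,\chi)$ is an affine bijection. For small $s$ it sends each $B_l$ into the interior of $\Theta$, by H-6. Moreover $(f_{\theta(s,\chi)}-f_0)/s\to h(\chi)$ in $L^2(Q)$, uniformly on $B_l$. For $z=-2Tg+\zeta$, (\ref{T}), (\ref{lip}) and H-4 give
\[
s^{-2}L_{s,z}(\theta(s,\chi))=F(\chi)+o(1)+O(\Vert\zeta\Vert),
\]
uniformly on the balls $B_l$ as $s\to0$.

If $\Vert\zeta\Vert$ and $s$ are small, the minimum of the left-hand side over each $B_l$ is thus attained at an interior point. This gives $r$ local minimizers of $L_{s,z}$ with $K=O(s^2)$. Their fits are distinct for small $s$, because the compact sets $h(B_l)$ are disjoint.
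\end{proof}

\end{document}
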